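# Sample Complexity of Stochastic Optimization over a Randomly Shifted Integer Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Zheng, Molinaro and Basu showed that integrality raises the sample complexity of smooth, strongly convex stochastic optimization from order $d/\epsilon$ to order $\kappa d^2/\epsilon^2$, where $\kappa$ is the condition number. We ask for how many positions of the lattice, relative to a given problem, this can happen. Fix any strongly convex problem with convex constraints and $d$ variables, $n$ of them integer, and shift the lattice uniformly at random. We assume neither smoothness nor boundedness.

1. Under sub-Gaussian increments, $\Theta(d/\epsilon)$ samples are necessary and sufficient for expected error $\epsilon$, exactly as in continuous optimization.
2. For pure integer problems, reaching error $\epsilon$ with confidence $1-\delta$ on all but an $\eta$ fraction of the shifts takes $\Theta(\min\{d/(\epsilon\eta),d^2/\eta^2\}\log(1/\delta))$ samples. This is finite even at $\epsilon=0$.
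3. Under Lipschitz noise, where the continuous rate is dimension free, expected error $\epsilon$ takes $\Theta(n/\epsilon)$ samples, whatever the number of continuous variables.

Empirical risk minimization attains all three rates. The upper bounds come from a Brascamp–Lieb type variance inequality for shifted lattices.

## 1 Introduction

Consider the problem
$$\min_{x\in X}F_D(x):=\mathbb E_{z\sim D}[f(x;z)],$$
where each loss $f(\cdot\,;z)$ is $\mu$-strongly convex and $D$ is seen only through $m$ independent samples. Cheng, Zheng, Molinaro and Basu [5] compared its continuous and integer versions when the noise has $\sigma$-sub-Gaussian increments. If $X\subseteq\mathbb R^d$ is convex, then $O(\sigma^2d/(\mu\epsilon))$ samples give error $\epsilon$ with constant confidence. If $X=\mathbb Z^d$ and the losses have condition number $\kappa$, the answer for $d\ge2$ and small $\epsilon$ is $\Theta(\sigma^2\kappa d^2/\epsilon^2)$ [5, Theorems 5.5 and 5.6]. In particular, no finite bound holds without smoothness.

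The integer problem has one piece of data that its relaxation lacks: the position of the lattice. Translating the losses and constraints preserves $\mu$, $\kappa$ and $\sigma$, and does not change the difficulty of the relaxation. The hard instances in [5] are positioned so that distinct integer points nearly tie. Yet the position is often incidental, as when whole batches are ordered on top of a fractional stock. This suggests a question that, to our knowledge, has not been studied: *can one stochastic problem be hard for most positions of the lattice?*

One might expect so. There can be exponentially many competing integer points, and ill-conditioning lets them lie arbitrarily far apart. We show that the continuous $1/\epsilon$ rate nevertheless returns on average for every problem, and we determine what integrality still costs.

**Table 1: Sample complexity for $\mu$-strongly convex losses.**

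| Setting | Continuous | Fixed lattice $\mathbb Z^d$ [5] | Shifted lattice (this paper) |
|---|---|---|---|
| Sub-Gaussian increments | $\Theta\big(\frac{\sigma^2d}{\mu\epsilon}\big)$ | $\Theta\big(\frac{\sigma^2\kappa d^2}{\epsilon^2}\big)$ | $\Theta\big(\frac{\sigma^2d}{\mu\epsilon}\big)$ |
| Same, exact optimum, $n=d$ | $\infty$ | $\infty$ | $\Theta\big(\frac{\sigma^2d^2}{\mu^2\eta^2}\log\frac1\delta\big)$ |
| Lipschitz noise | $\Theta\big(\frac{\sigma^2}{\mu\epsilon}\big)$ | $O\big(\frac{\sigma^2\kappa d^2}{\epsilon^2}\big)$ | $\Theta\big(\frac{\sigma^2n}{\mu\epsilon}\big)$ |

Here $n\ge1$ counts the integer variables and $\eta$ is the permitted fraction of exceptional shifts. In rows 1 and 3, the fixed-lattice entries are for constant confidence and the others are for expected error.

### 1.1 Contributions and relation to earlier work

**Sensitivity of mixed-integer minimizers.** An $\ell$-Lipschitz change in a $\mu$-strongly convex objective moves its minimizer over a convex set by at most $\ell/\mu$. On a lattice, an arbitrarily small change can cause an arbitrarily long jump. We prove that the average displacement over shifts is at most $(n+1)\ell/\mu$, and that the order $n$ is necessary (Theorem 3.1).

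**Recovery of the continuous rate.** Under the increment condition of [5], empirical risk minimization (ERM) has average error $O(\sigma^2d/(\mu m))$, and no rule does better (Theorem 4.1). The condition number and the diameter both disappear. For pure integer problems we also find the joint dependence on accuracy, confidence and the fraction of exceptional shifts, up to absolute constants (Theorem 4.2).

**A separation that survives averaging.** For Lipschitz noise, the continuous rate $O(\sigma^2/(\mu m))$ has no dimension factor [11]. With integer variables the optimal average rate is $\Theta(\sigma^2n/(\mu m))$ (Theorem 5.1). The factor $n$ is needed even when the only uncertain datum is a single cost coefficient.

**Related work.** The closest work is [5]. We use its noise model, and one of our lower bounds adapts its sheared quadratic block. Kleywegt, Shapiro and Homem-de-Mello [6] prove exponential convergence for a fixed discrete problem, at a speed that depends on its optimality gap. Our bounds assume no gap.

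Random *linear perturbations of the objective* are a standard way to remove near-ties. They are used in the smoothed analysis of integer programs [2, 8] and in nonconvex online learning [1, 12]. For example, Suggala and Netrapalli [12] bound the expected movement of a minimizer by a quantity proportional to $d^2$ times the diameter, divided by the size of the perturbation. A shift amounts to a linear perturbation for an unconstrained quadratic, but not in general, and our bounds contain no diameter.

For an unconstrained quadratic with linear noise, averaging over shifts is the classical dithering identity of quantization theory [9, 15]. The quadratic case of our variance inequality is an identity of the kind known in physics as statistical tilt symmetry [10]. Its continuous counterpart is due to Brascamp and Lieb [4]. We also use the replace-one stability argument [3, 11] and van Handel's comparison theorem [14], which builds on work of Talagrand [13] and Liu [7].

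## 2 Preliminaries

All norms are Euclidean. A function $F:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex if $F-\frac\mu2\|\cdot\|^2$ is convex. Fix $1\le n\le d$, and let $\Pi$ be the projection onto the first $n$ coordinates. Let $K\subseteq\mathbb R^d$ be closed and convex, with $\Pi K$ having nonempty interior. Define
$$X_u:=\{x\in K:\Pi x\in u+\mathbb Z^n\},\qquad U:=\{u\in[0,1)^n:X_u\neq\emptyset\}.$$
Throughout, $u$ is uniform on $U$. For $K=\mathbb R^d$ and for the boxes in [5], $U$ is the whole unit cube. Optimizing over $X_u$ is an ordinary mixed-integer problem with translated data. We write $x_u(F)$ for a minimizer of $F$ over $X_u$. It is unique for almost every $u$ (Lemma A.3).

Every loss $f(\cdot\,;z)$ is $\mu$-strongly convex, and $F_D$ is finite. The sample $S=(z_1,\dots,z_m)\sim D^m$ is independent of $u$. Put
$$F_S:=\frac1m\sum_{i=1}^mf(\cdot\,;z_i),\qquad \Delta_u(x):=F_D(x)-\min_{X_u}F_D.$$
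A learning rule sees $u$ and $S$ and returns $A(u,S)\in X_u$. ERM returns $x_u(F_S)$. All rules and selections are assumed measurable. The *average error* of $A$ is
$$r_m(A,D):=\mathbb E_u\mathbb E_S\,\Delta_u(A(u,S)).$$
The benchmark is the best point of $X_u$, so there is no allowance for rounding error.

A shift $u$ is *bad* if $\mathbb P_S[\Delta_u(A(u,S))>\epsilon]>\delta$. Let $m^{\rm ERM}(\epsilon,\delta,\eta;\mathfrak D)$ be the least $m$ such that, for every $D\in\mathfrak D$, the bad shifts for ERM have probability at most $\eta$. Define $m^\star(\epsilon,\delta,\eta;\mathfrak D)$ in the same way for the best rule. The set of bad shifts may depend on $D$.

We consider two noise models. Following [5], $\mathfrak D_\sigma$ consists of the distributions with *$\sigma$-sub-Gaussian increments*: for all $x,y\in K$ and $\lambda\in\mathbb R$,
$$\mathbb E_{z\sim D}\exp\big(\lambda[f(x;z)-f(y;z)-F_D(x)+F_D(y)]\big)\le\exp\big(\lambda^2\sigma^2\|x-y\|^2/2\big).$$
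We say that $f$ has *$\sigma$-Lipschitz noise* if $f(\cdot\,;z)-f(\cdot\,;z')$ is $2\sigma$-Lipschitz on $K$ for all $z,z'$. This covers a $\sigma$-Lipschitz loss plus any fixed regularizer. By Hoeffding's lemma, it implies $D\in\mathfrak D_\sigma$ for every $D$.

## 3 Sensitivity of Strongly Convex Minimizers over a Shifted Lattice

We begin with a statement that involves no sampling. The proofs are in Appendix B.

**Theorem 3.1.** *Let $F_0,F_1$ be $\mu$-strongly convex, with $F_1-F_0$ being $\ell$-Lipschitz on $K$. Then*
$$\mathbb E_u\|x_u(F_1)-x_u(F_0)\|\le\frac{(n+1)\ell}{\mu}.$$
*Moreover, for all $1\le n\le d$ and $\mu>0$, there are $K$, $\ell>0$ and such functions for which the left side is at least $cn\ell/\mu$, where $c>0$ is absolute.*

To control jumps, we replace the minimizer by a Gibbs distribution. For $a\in\Pi K$, let $q(a)$ minimize $F$ on the fiber $\{x\in K:\Pi x=a\}$, and put $V(a):=F(q(a))$. For $\beta>0$, draw $a\in(u+\mathbb Z^n)\cap\Pi K$ with probability proportional to $e^{-\beta V(a)}$. Set
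$$Q:=q(a),\qquad v_\beta(F,u):=\mathbb E\|Q-\mathbb EQ\|^2.$$

**Lemma 3.2.** *For every $\mu$-strongly convex $F$ and every $\beta>0$,*
$$\mathbb E_u\,v_\beta(F,u)\le\frac{n}{\beta\mu}.$$

No such bound holds for a fixed shift, because at a tie the variance stays bounded away from zero as $\beta\to\infty$. The idea of the proof is that the mean of $a$ is a periodic vector field in $u$, so its divergence integrates to zero. In the smooth unconstrained case, this divergence is $n-\beta\operatorname{tr}\operatorname{Cov}(a,\nabla V(a))$. Strong convexity bounds the trace below by $\mu v_\beta(F,u)$.

Along the segment from $F_0$ to $F_1$, motion within fibers then contributes $\ell/\mu$, and transfer of mass between fibers contributes $n\ell/\mu$.

The lower bound starts from two rectangles that each tile the plane by the same lattice, but whose Minkowski average leaves holes. One decision variable interpolates between these rectangles in about $n/2$ planes at once. For most shifts, the holes exclude all but a fraction $O(1/n)$ of the interpolation range. A small change in the cost of this variable therefore sends it from one end to the other.

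## 4 Stochastic Optimization with Sub-Gaussian Increments

We now return to the noise model of [5]. The proofs are in Appendix C.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every $K$, $n$, $m$ and $D\in\mathfrak D_\sigma$,*
$$r_m(\mathrm{ERM},D)\le C\frac{\sigma^2d}{\mu m}.$$
*Moreover, let $K=\mathbb R^d$ and $f(x;z)=\frac\mu2\|x\|^2-\langle z,x\rangle$. Then, for every $n$ and $m$,*
$$\inf_A\ \sup_{\theta\in\mathbb R^d}r_m\big(A,N(\theta,\sigma^2I_d)\big)=\frac{\sigma^2d}{2\mu m}.$$

The analysis in [5] confines near-optimal integer points to a ball of radius about $\sqrt{\kappa d}$. That ball does not shrink with $\epsilon$, so we argue differently. We first dominate the empirical process by a Gaussian linear function. Its effect on the optimal value is governed by the Laplacian of that value in the cost vector. On average, each continuous variable contributes at most $1/\mu$ to this Laplacian. By Lemma 3.2, the integer variables together contribute at most $n/\mu$.

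The next theorem separates the randomness of the shift from that of the sample.

**Theorem 4.2.** *Let $n=d$. There is an absolute constant $C$ such that, for every $K$, every $\epsilon\ge0$ and all $\delta,\eta\in(0,1/4]$,*
$$m^{\rm ERM}(\epsilon,\delta,\eta;\mathfrak D_\sigma)\le\left\lceil C\sigma^2\min\left\{\frac{d}{\mu\epsilon\eta},\frac{d^2}{\mu^2\eta^2}\right\}\log\frac1\delta\right\rceil.$$
*Moreover, there is an absolute constant $c>0$ such that, for $d\ge2$, $K=\mathbb R^d$ and all such parameters, some quadratic loss map satisfies*
$$m^\star(\epsilon,\delta,\eta;\mathfrak D_\sigma)\ge c\,\sigma^2\min\left\{\frac{d}{\mu\epsilon\eta},\frac{d^2}{\mu^2\eta^2}\right\}\log\frac1\delta.$$

At $\epsilon=0$ the first term is read as $+\infty$. Thus, for 99% of the shifts of any such integer program, $O(\sigma^2d^2\mu^{-2}\log(1/\delta))$ samples identify an exact optimum with confidence $1-\delta$. The upper bound with only the first term also holds for $n<d$.

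**Remark 4.3 (Scope).** The proof of Theorem 4.1 applies to any full-rank lattice in place of $\mathbb Z^n$, however coarse. If the shift has density at most $\phi$ relative to the uniform law on $U$, the upper bound in that theorem grows by at most a factor $\phi$. The hard instances in Theorem 4.2 have condition number $O(1+\epsilon d/(\mu\eta))$. We do not determine the dependence on $\eta$ when a smaller condition number is imposed.

## 5 Stochastic Optimization with Lipschitz Noise

Under sub-Gaussian increments, the continuous problem already costs a factor $d$. Lipschitz noise removes that factor and reveals a remaining cost of integrality. The proofs are in Appendix D.

**Theorem 5.1.** *If $f$ has $\sigma$-Lipschitz noise, then for every $K$, $D$ and $m$,*
$$r_m(\mathrm{ERM},D)\le\frac{4(n+1)\sigma^2}{\mu m}.$$
*Moreover, there is an absolute constant $c>0$ with the following property. For all $1\le n\le d$, $\mu,\sigma>0$ and $m\ge1$, there are a polyhedron $K$, a number $\theta$ and two distributions $D_\pm$ on $\{\pm1\}$ such that, for*
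$$f(x;z)=\frac\mu2\|x\|^2-(\theta+\sigma z)x_1,$$
*every rule satisfies $\max_\pm r_m(A,D_\pm)\ge cn\sigma^2/(\mu m)$.*

The upper bound applies Theorem 3.1 to two samples that differ in one observation. In the lower bound, the learner only has to estimate the bias of one coin. The other integer variables have deterministic costs, but they amplify the response of $x_1$ to that bias by a factor of order $n$. The bound also holds for smooth unconstrained problems of large condition number (Remark D.1). We leave open the best dependence on $n$ for unconstrained problems of bounded condition number.

## A Probabilistic and convex-analytic tools

**Lemma A.1** ([14, Theorem 1.3]). *There is an absolute constant $c_*$ with the following property. Let $T\subseteq\mathbb R^d$ be finite, let $s>0$, and let $(Y_x)_{x\in T}$ be a centered process with*
$$\mathbb P\big[|Y_x-Y_y|>ts\|x-y\|\big]\le2e^{-t^2/2}\qquad(t\ge0,\ x,y\in T).$$
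*Then, for any real numbers $(b_x)$ and $g\sim N(0,I_d)$,*
$$\mathbb E\max_{x\in T}(Y_x+b_x)\le\mathbb E\max_{x\in T}\big(c_*s\langle g,x\rangle+b_x\big).$$

**Lemma A.2** (standard; see [5, Lemmas B.1 and B.2]). *If probability measures $\nu,\nu'$ satisfy $\nu(E)\ge1-\delta$ and $\nu'(E)\le\delta$ with $\delta\le1/4$, then $\mathrm{KL}(\nu\|\nu')\ge\frac12\log\frac1{2\delta}$. The divergence between $N(\theta,\sigma^2I)$ and $N(\theta',\sigma^2I)$ is $\|\theta-\theta'\|^2/(2\sigma^2)$. The divergence between random signs with means $\rho$ and $-\rho$ is at most $4\rho^2$ for $0\le\rho\le1/2$.*

**Lemma A.3.** *Let $F_0,F_1$ be $\mu$-strongly convex, and let $h:=F_1-F_0$ be $\ell$-Lipschitz on $K$. Let $q_t,V_t$ be the fiber minimizers and values of $F_t:=F_0+th$, for $t\in[0,1]$. Then, for $a\in\Pi K$,*
$$\|q_t(a)-q_{t'}(a)\|\le\frac\ell\mu|t-t'|,\qquad\frac{d}{dt}V_t(a)=h(q_t(a)).$$
*Also, a $\mu$-strongly convex function has a unique minimizer over $X_u$ for almost every $u\in U$.*

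*Proof.* Suppress $a$ and put $r=\|q_t-q_{t'}\|$. Strong convexity on the fiber gives $F_t(q_{t'})-F_t(q_t)\ge\mu r^2/2$. Adding the same inequality with $t,t'$ exchanged yields $\mu r^2\le|t-t'|\ell r$. The derivative formula now follows from
$$(t'-t)h(q_{t'})\le V_{t'}-V_t\le(t'-t)h(q_t).$$

Minimizers over the closed set $X_u$ exist by coercivity. Two distinct minimizers force $V(a)=V(a+w)$ for some $a\in u+\mathbb Z^n$ and nonzero $w\in\mathbb Z^n$. Since $V$ is strictly convex on $\Pi K$, this equation has at most one solution on each line parallel to $w$. Fubini's theorem and a countable union finish the proof. ∎

Every $\mu$-strongly convex function satisfies
$$F(x)\ge\frac\mu4\|x\|^2-C_F\tag{1}$$
for some $C_F$. Since $\|q(a)\|\ge\|a\|$, the terms $(1+\|q(a)\|)^2e^{-\beta V(a)}$ are bounded by a Gaussian function of $a$, uniformly over families with bounded $C_F$. This justifies the termwise differentiations below.

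For $\theta\in\mathbb R^d$, define
$$\varphi_u(\theta):=\max_{x\in X_u}\Big(\langle\theta,x\rangle-\frac\mu2\|x\|^2\Big).\tag{2}$$

**Lemma A.4** (dithering). *If $K=\mathbb R^d$, the maximizer in (2) has mean $\theta/\mu$, and $\mathbb E_u\varphi_u(\theta)=\|\theta\|^2/(2\mu)-\mu n/24$.*

*Proof.* Completing the square shows that the maximizer is the point of $X_u$ nearest to $\theta/\mu$. Its difference from $\theta/\mu$ is uniform on $[-\frac12,\frac12]^n\times\{0\}$. ∎

## B Proofs for the sensitivity bounds

### B.1 Proof of Lemma 3.2

*Smoothing.* Put $V=+\infty$ outside $\Pi K$. By coercivity of $F$, the function $V$ is closed, proper and convex. For $0<\lambda\le1$ and $a\in\mathbb R^n$, let
$$V_\lambda(a):=\min_{x\in K}\Big(F(x)+\frac{\|\Pi x-a\|^2}{2\lambda}\Big),$$
with minimizer $q_\lambda(a)$. This is the Moreau envelope of $V$. It is convex, increases to $V$ as $\lambda\downarrow0$, and has Lipschitz gradient
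$$\nabla V_\lambda(a)=\big(a-\Pi q_\lambda(a)\big)/\lambda.$$
By (1), it grows at least quadratically, uniformly in $\lambda$.

By optimality, $\Pi^\top\nabla V_\lambda(a)$ is a subgradient at $q_\lambda(a)$ of the restriction of $F$ to $K$. Strong monotonicity of these subgradients, together with $a=\Pi q_\lambda(a)+\lambda\nabla V_\lambda(a)$, gives
$$\langle a-a',\nabla V_\lambda(a)-\nabla V_\lambda(a')\rangle\ge\mu\|q_\lambda(a)-q_\lambda(a')\|^2.\tag{3}$$

For $a\in\Pi K$, the inequality $V_\lambda(a)\le V(a)$ shows that $q_\lambda(a)$ stays bounded, that $\Pi q_\lambda(a)\to a$, and that $F(q_\lambda(a))\le V(a)$. Every limit point thus minimizes $F$ on the fiber, so $q_\lambda(a)\to q(a)$.

*The divergence identity.* Let $\bar a$ minimize $V_\lambda$. Fix $\zeta>0$, which will serve to suppress infeasible shifts. For $u\in\mathbb R^n$, with sums over $a\in u+\mathbb Z^n$, define
$$Z_\lambda(u):=\sum_ae^{-\beta V_\lambda(a)},\qquad p(a):=\frac{e^{-\beta V_\lambda(a)}}{\zeta+Z_\lambda(u)},\qquad W(u):=\sum_ap(a)(a-\bar a).$$
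Put $p_0:=\zeta/(\zeta+Z_\lambda(u))=1-\sum_ap(a)$. The field $W$ is continuously differentiable and $\mathbb Z^n$-periodic. The quotient rule gives
$$\operatorname{div}W=n(1-p_0)-\beta T,$$
where
$$\begin{aligned}T&=\sum_ap(a)\langle a-\bar a,\nabla V_\lambda(a)\rangle-\Big\langle W,\sum_ap(a)\nabla V_\lambda(a)\Big\rangle\\&=\frac12\sum_{a,a'}p(a)p(a')\langle a-a',\nabla V_\lambda(a)-\nabla V_\lambda(a')\rangle+p_0\sum_ap(a)\langle a-\bar a,\nabla V_\lambda(a)\rangle.\end{aligned}$$
The last sum is nonnegative because $\bar a$ minimizes the convex function $V_\lambda$. By periodicity, $\operatorname{div}W$ integrates to zero over the unit cube. Hence (3) yields
$$\frac{\beta\mu}2\int_{[0,1)^n}\sum_{a,a'}p(a)p(a')\|q_\lambda(a)-q_\lambda(a')\|^2\,du\le n\int_{[0,1)^n}\frac{Z_\lambda}{\zeta+Z_\lambda}\,du.$$

*Passing to the limit.* As $\lambda\downarrow0$, $Z_\lambda$ decreases to $Z:=\sum_ae^{-\beta V(a)}$, which is positive exactly on $U$. The right side therefore tends to a limit of at most $n|U|$. On the left, keep only the terms with $a,a'\in\Pi K$ and apply Fatou's lemma. Since $v_\beta=\frac12\mathbb E\|Q-Q'\|^2$ for an independent copy $Q'$, we obtain
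$$\beta\mu\int_U\Big(\frac Z{\zeta+Z}\Big)^2v_\beta(F,u)\,du\le n|U|.$$
Let $\zeta\downarrow0$ and use monotone convergence. ∎

### B.2 Proof of the upper bound in Theorem 3.1

Use the notation of Lemma A.3, and fix $u$ for which both endpoint minimizers are unique. Let $Q_t$ be the Gibbs point for $F_t$, with weights $p_t(a)$. Put $\omega(x):=\|x-x_u(F_0)\|$. By Lemma A.3,
$$\frac d{dt}p_t(a)=-\beta p_t(a)\big(h(q_t(a))-\mathbb Eh(Q_t)\big),$$
and $t\mapsto\omega(q_t(a))$ is $(\ell/\mu)$-Lipschitz. So $t\mapsto\mathbb E\omega(Q_t)$ is Lipschitz, and almost everywhere
$$\frac d{dt}\mathbb E\omega(Q_t)\le\frac\ell\mu-\beta\operatorname{Cov}\big(\omega(Q_t),h(Q_t)\big)\le\frac\ell\mu+\beta\ell\,v_\beta(F_t,u).$$
The second inequality follows by writing the covariance as $\frac12\mathbb E[(\omega(Q_t)-\omega(Q_t'))(h(Q_t)-h(Q_t'))]$. Integrating gives
$$\mathbb E\omega(Q_1)-\mathbb E\omega(Q_0)\le B_\beta(u):=\frac\ell\mu+\beta\ell\int_0^1v_\beta(F_t,u)\,dt.$$

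As $\beta\to\infty$, dominated convergence shows that the left side tends to $\|x_u(F_1)-x_u(F_0)\|$. This distance is thus at most $\liminf_\beta B_\beta(u)$. Lemma 3.2 gives $\mathbb E_uB_\beta\le(n+1)\ell/\mu$ for every $\beta$, and Fatou's lemma completes the proof. ∎

### B.3 Proof of the lower bound in Theorem 3.1

**Lemma B.1.** *Let $n\ge257$ and $M\ge n$. Put $k:=\lfloor(n-1)/2\rfloor$, $\alpha:=64/k\le1/2$ and $\theta_0:=2\mu\alpha M$. There is a polytope $K$ with $U=[0,1)^n$ such that the minimizers $x^\pm$ of $\frac\mu2\|x\|^2\mp\theta_0x_1$ over $X_u$ satisfy*
$$\mathbb E_u[x_1^+-x_1^-]\ge M/2.$$

*Proof.* Write $t=x_1/M$, $a_j=x_{2j}+x_{2j+1}$ and $b_j=x_{2j}-x_{2j+1}$. Define $K$ by
$$|t|\le2,\qquad|a_j|\le\frac{7+t}8,\qquad|b_j|\le\frac{7-t}8\qquad(1\le j\le k),$$
together with $x_i=0$ for $i>n$, and $|x_n|\le1/2$ if $n$ is even. On $K$ we have $\sum_{i\ge2}x_i^2\le n$.

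The lattice condition restricts $(a_j,b_j)$ to a translate $\Lambda_j$ of
$$\Lambda:=\{(i,i')\in\mathbb Z^2:i\equiv i'\ (\mathrm{mod}\ 2)\}.$$

*The ends are always feasible.* Every translate of $\Lambda$ meets $[-1,1]\times[-\frac12,\frac12]$: choose $i'$ first, and then $i$ of the same parity. For $1\le t\le2$, this rectangle satisfies the block constraints. Hence every $X_u$ has a point with $x_1\in[M,M+1]$. Exchanging $a_j$ and $b_j$ gives a point with $x_1\in[-M-1,-M]$. In particular $U=[0,1)^n$, and the translates $\Lambda_j$ are independent and uniform.

*The middle is usually infeasible.* Suppose $\Lambda_j$ contains a point $(a,b)$ with $|a-1|<\alpha/8$ and $|b|<1/8$. This rectangle has area $\alpha/16$ and disjoint $\Lambda$-translates, and $\det\Lambda=2$. So the event has probability $\alpha/32$.

On this event, consider a point $(a+i,b+i')$ of $\Lambda_j$. If $i'\ne0$, then $|b+i'|>7/8$. If $i'=0$, then $i$ is even and $|a+i|>1-\alpha/8$. Thus no $t\in[0,1-\alpha]$ is feasible. The event with the two coordinates exchanged excludes $t\in[-1+\alpha,0]$. With probability at least
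$$1-2(1-\alpha/32)^k\ge1-2e^{-2}>1/2,$$
each of the two events occurs in some block. Then
$$|x_1|>(1-\alpha)M\qquad\text{for all }x\in X_u.\tag{4}$$

*A small cost selects the end.* Assume (4), and consider the objective $\frac\mu2\|x\|^2-\theta_0x_1$. At a feasible point with $x_1\in[M,M+1]$, its value is at most
$$\frac\mu2\big((M+1)^2+n\big)-2\mu\alpha M^2\le\frac\mu2\big(M^2+4M-4\alpha M^2\big).$$
At a feasible point with $x_1\le0$, its value is at least $\frac\mu2(M^2-2\alpha M^2)$. The latter is larger, because $\alpha M>2$. So $x_1^+>0$, and (4) gives $x_1^+\ge M/2$. Symmetrically, $x_1^-\le-M/2$.

For every $u$, adding the two optimality inequalities gives $x_1^+\ge x_1^-$. Taking expectations proves the lemma. ∎

The two objectives in Lemma B.1 differ by an $\ell$-Lipschitz function with $\ell=2\theta_0$, and $M/2=k\ell/(512\mu)$. This proves the lower bound for $n\ge257$. For $n\le256$, take $K=\mathbb R^d$, $F_0=\frac\mu2\|x\|^2$ and $F_1=F_0-\ell x_1$. By Lemma A.4, the average displacement is at least $\ell/\mu\ge n\ell/(256\mu)$. ∎

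## C Proofs for sub-Gaussian increments

### C.1 Auxiliary Gaussian and empirical process bounds

Fix $D$. For $g\sim N(0,I_d)$, define
$$\Psi_u(s):=\mathbb E_g\sup_{x\in X_u}\big(s\langle g,x\rangle-\Delta_u(x)\big).$$
Evaluating at the population minimizer shows that $\Psi_u(s)\ge0$.

**Lemma C.1.** *For every $s\ge0$, $\ \mathbb E_u\Psi_u(s)\le s^2d/(2\mu)$.*

*Proof.* Let $q_\theta,V_\theta,Q_\theta$ be the fiber minimizers, fiber values and Gibbs point of $F_\theta:=F_D-\langle\theta,\cdot\rangle$. By Lemma A.3, $q_\theta(a)$ is $(1/\mu)$-Lipschitz in $\theta$ and $\nabla_\theta V_\theta(a)=-q_\theta(a)$. For fixed $u\in U$, put
$$\Phi_\beta(\theta):=\frac1\beta\log\sum_{a\in(u+\mathbb Z^n)\cap\Pi K}e^{-\beta V_\theta(a)}.$$
This function is convex, since each $-V_\theta(a)$ is. By (1) it grows at most quadratically, so its gradient grows at most linearly. The gradient equals $\mathbb EQ_\theta$ and is locally Lipschitz. Almost everywhere,
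$$\sum_{j=1}^d\partial_j^2\Phi_\beta(\theta)=\mathbb E[\operatorname{div}_\theta q_\theta(a)]+\beta v_\beta(F_\theta,u)\le\frac{d-n}\mu+\beta v_\beta(F_\theta,u),$$
because the first $n$ coordinates of $q_\theta(a)$ do not depend on $\theta$. Gaussian integration by parts now gives
$$\begin{aligned}\mathbb E_g\Phi_\beta(sg)-\Phi_\beta(0)&=\int_0^s\mathbb E_g\langle g,\nabla\Phi_\beta(tg)\rangle\,dt\\&\le\int_0^st\Big(\frac{d-n}\mu+\beta\,\mathbb E_gv_\beta(F_{tg},u)\Big)dt=:B_\beta(u).\end{aligned}$$
By Lemma 3.2 and Tonelli's theorem, $\mathbb E_uB_\beta\le s^2d/(2\mu)$.

Finally, $\Phi_\beta(\theta)\ge-\min_{X_u}F_\theta$, while $\Phi_\beta(0)\to-\min_{X_u}F_D$ as $\beta\to\infty$. Hence $\Psi_u(s)\le\liminf_\beta B_\beta(u)$, and Fatou's lemma applies. ∎

**Lemma C.2.** *Fix $u\in U$ and $D\in\mathfrak D_\sigma$, and write $\hat x=x_u(F_S)$ and $x^\star=x_u(F_D)$. Let $E$ be an event determined by $S$ with $\mathbb P(E)\ge\delta$, where $0<\delta\le1$. Put $s:=\sigma\sqrt{\log_2(2/\delta)/m}$. Then*
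$$\mathbb E\big[\Delta_u(\hat x)+s\|\hat x-x^\star\|\ \big|\ E\big]\le2\Psi_u(3c_*s).$$

*Proof.* Let $G_x:=(F_D-F_S)(x)-(F_D-F_S)(x^\star)$. Empirical optimality gives $\Delta_u(\hat x)\le G_{\hat x}$. Put $b:=\log_2(2/\delta)\ge1$. The increment condition and Chernoff's bound give
$$\mathbb P\big[|G_x-G_y|>ts\|x-y\|\ \big|\ E\big]\le\min\Big\{1,\frac2\delta e^{-bt^2/2}\Big\}\le2e^{-t^2/2},$$
where the last step uses $\min\{1,w\}\le w^{1/b}$.

Work conditionally on $E$. Let $\xi$ be an independent uniform sign, and define the centered process
$$Y_x:=\xi\big(2G_x+s\|x-x^\star\|\big).$$
Then $|Y_x-Y_y|\le2|G_x-G_y|+s\|x-y\|$. So $Y$ satisfies the hypothesis of Lemma A.1 with scale $3s$: for $t\ge1$ use the preceding tail bound, and for $t<1$ the hypothesis is trivial.

Apply that lemma to finite sets that contain $x^\star$ and increase to a dense subset of $X_u$. Continuity and monotone convergence give
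$$\mathbb E\Big[\sup_{x\in X_u}\big(Y_x-\Delta_u(x)\big)\ \Big|\ E\Big]\le\Psi_u(3c_*s).$$
The supremum is nonnegative, as one sees at $x^\star$. When $\xi=1$, evaluating at $\hat x$ shows that it is at least $\Delta_u(\hat x)+s\|\hat x-x^\star\|$. ∎

### C.2 Proof of Theorem 4.1

Apply Lemma C.2 with $\delta=1$ and $E$ the whole sample space, and average using Lemma C.1. This gives $r_m(\mathrm{ERM},D)\le9c_*^2\sigma^2d/(\mu m)$.

Now consider the Gaussian family, which lies in $\mathfrak D_\sigma$. Draw $\theta\sim N(0,\tau^2I_d)$, and let $\bar\theta:=\mathbb E[\theta\mid S]$. Given $(u,S)$, the expected error of any output $x\in X_u$ is
$$\mathbb E[\varphi_u(\theta)\mid u,S]-\Big(\langle\bar\theta,x\rangle-\frac\mu2\|x\|^2\Big)\ge\mathbb E[\varphi_u(\theta)\mid u,S]-\varphi_u(\bar\theta).$$
Since $u$ is independent of $(\theta,S)$, Lemma A.4 shows that the right side has mean
$$\frac{\mathbb E\|\theta\|^2-\mathbb E\|\bar\theta\|^2}{2\mu}=\frac{d}{2\mu(\tau^{-2}+m\sigma^{-2})}.$$
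Letting $\tau\to\infty$ proves the lower bound.

For equality, let $\bar z$ be the sample mean. The error of ERM is $\varphi_u(\theta)-\varphi_u(\bar z)+\langle\bar z-\theta,\hat x\rangle$. By Lemma A.4, its average over $u$ is $\|\bar z-\theta\|^2/(2\mu)$, whose expectation is $\sigma^2d/(2\mu m)$. ∎

### C.3 Proof of the upper bound in Theorem 4.2

For a bad shift $u$, apply Lemma C.2 to $E=\{\Delta_u(\hat x)>\epsilon\}$. This gives $2\Psi_u(3c_*s)\ge\epsilon$. When $n=d$, we also have $\|\hat x-x^\star\|\ge1$ on $E$, and therefore $2\Psi_u(3c_*s)\ge s$. By Markov's inequality and Lemma C.1,
$$\mathbb P_u[u\text{ is bad}]\le\frac{9c_*^2s^2d}{\mu\max\{\epsilon,s\}}.$$
This is at most $\eta$ if either $s^2\le\mu\epsilon\eta/(9c_*^2d)$ or $s\le\mu\eta/(9c_*^2d)$. Substituting $s^2=\sigma^2\log_2(2/\delta)/m$ proves the claim. ∎

### C.4 Proof of the lower bound in Theorem 4.2

We adapt the sheared block of [5, Lemma E.4]. Set
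$$k:=\lfloor d/2\rfloor,\qquad\rho:=\frac{4\eta}k\le1,\qquad\tau:=\Big\lfloor\sqrt{\frac\epsilon{2\mu\rho}}\Big\rfloor+1,\qquad\gamma:=4\mu\rho\tau.$$
For $z\in\mathbb R^k$, define
$$f(x;z):=\sum_{j=1}^k\Big[\mu(x_{2j-1}-\tau x_{2j})^2+2\mu\tau^2x_{2j}^2-z_jx_{2j-1}\Big],$$
adding $\frac\mu2x_d^2$ if $d$ is odd. Each block Hessian has determinant $8\mu^2\tau^2$ and trace at most $8\mu\tau^2$, so its eigenvalues lie in $[\mu,8\mu\tau^2]$. For $b\in\{\pm1\}^k$, let $D_b:=N(\gamma b,\sigma^2I_k)\in\mathfrak D_\sigma$.

*Reduction to a sign.* The substitution $(w,y)=(x_{2j-1}-\tau x_{2j},x_{2j})$ is unimodular, so it maps the shifted lattice to a product of two translates of $\mathbb Z$. It also separates the population objective. Up to a constant, the part depending on $y\in u_{2j}+\mathbb Z$ is
$$\psi_{b_j}(y):=2\mu\tau^2(y-b_j\rho)^2.$$
The total error is at least the error in this part.

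Call block $j$ *critical* if $|u_{2j}-\frac12|\le\rho/2$. In a critical block with $b_j=1$, any choice $y<0$ has error at least
$$\psi_1(u_{2j}-1)-\psi_1(u_{2j})=2\mu\tau^2(1-2u_{2j}+2\rho)\ge2\mu\tau^2\rho>\epsilon.$$
In the same way, if $b_j=-1$, any choice $y\ge0$ has error greater than $\epsilon$. An $\epsilon$-optimal output therefore determines $b_j$.

*Testing.* Suppose that
$$m<\frac{\sigma^2}{4\gamma^2}\log\frac1{2\delta}.\tag{5}$$
Fix a shift with a critical block $j$, and let $b,b'$ differ only in coordinate $j$. Their sample laws have divergence $2m\gamma^2/\sigma^2<\frac12\log\frac1{2\delta}$. By Lemma A.2, no rule determines $b_j$ with probability $1-\delta$ under both. So this shift is bad for at least half of all $b$.

Some block is critical with probability $1-(1-\rho)^k\ge1-e^{-4\eta}>2\eta$. Averaging over $b$, we find a distribution $D_b$ whose bad shifts have probability greater than $\eta$. Thus no $m$ satisfying (5) suffices. Finally, $\rho\le12\eta/d$ gives
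$$\gamma^2\le16\mu\rho\epsilon+32\mu^2\rho^2=O\Big(\max\Big\{\frac{\mu\epsilon\eta}d,\frac{\mu^2\eta^2}{d^2}\Big\}\Big),$$
and $\log\frac1{2\delta}\ge\frac12\log\frac1\delta$. ∎

## D Proofs for Lipschitz noise

### D.1 Proof of the upper bound in Theorem 5.1

Write $x^\star=x_u(F_D)$ and $\hat x=x_u(F_S)$, and put
$$e(x;z):=f(x;z)-f(x^\star;z)-F_D(x)+F_D(x^\star).$$
For fixed $u$, this is $2\sigma$-Lipschitz in $x\in K$, vanishes at $x^\star$, and has mean zero in $z$. Theorem 3.1 applied to $F_S$ and $F_D$ gives $\mathbb E\|\hat x-x^\star\|<\infty$, so the expectations below are finite. Empirical optimality gives
$$\Delta_u(\hat x)\le-\frac1m\sum_{i=1}^me(\hat x;z_i).$$

Let $S^i$ be $S$ with $z_i$ replaced by an independent copy, and let $\hat x^i=x_u(F_{S^i})$. The pair $(u,\hat x^i)$ is independent of $z_i$, so $\mathbb Ee(\hat x^i;z_i)=0$. Also, $F_S-F_{S^i}$ is $(2\sigma/m)$-Lipschitz on $K$. Applying Theorem 3.1 with the samples held fixed, we get
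$$-\mathbb Ee(\hat x;z_i)\le2\sigma\,\mathbb E\|\hat x-\hat x^i\|\le\frac{4(n+1)\sigma^2}{\mu m}.$$
Averaging over $i$ proves the bound. ∎

### D.2 Proof of the lower bound in Theorem 5.1

Put $\gamma:=\sigma/(4\sqrt m)$, and let $D_\pm$ have mean $\pm\gamma/\sigma$. The population objectives are $\frac\mu2\|x\|^2-(\theta\pm\gamma)x_1$. For scalar $\theta$, write $\varphi_u(\theta)$ for (2) evaluated at $(\theta,0,\dots,0)$.

*Testing.* The errors of any $x\in X_u$ under $D_+$ and $D_-$ sum to at least
$$\Gamma_u(\theta):=\varphi_u(\theta+\gamma)+\varphi_u(\theta-\gamma)-2\varphi_u(\theta)\ge0.$$
By Lemma A.2, $\mathrm{KL}(D_+^m\|D_-^m)\le1/4$. By Pinsker's inequality, the measure $\min(D_+^m,D_-^m)$ has mass at least $1/2$. Integrating the sum of the errors against this measure, and then over $u$, gives
$$\max_\pm r_m(A,D_\pm)\ge\frac14\mathbb E_u\Gamma_u(\theta).\tag{6}$$

*Choice of the instance.* If $n\le256$, take $K=\mathbb R^d$ and $\theta=0$. Lemma A.4 gives $\mathbb E_u\Gamma_u(0)=\gamma^2/\mu$, which suffices.

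If $n\ge257$, take $k,\alpha$ and $K$ from Lemma B.1, with
$$J:=\lceil2\mu\alpha n/\gamma\rceil,\qquad M:=\frac{J\gamma}{2\mu\alpha}\ge n.$$
Then $\theta_0=J\gamma$, and the second differences telescope:
$$\begin{aligned}\sum_{j=-J}^J\Gamma_u(j\gamma)&=\big[\varphi_u(\theta_0+\gamma)-\varphi_u(\theta_0)\big]+\big[\varphi_u(-\theta_0-\gamma)-\varphi_u(-\theta_0)\big]\\&\ge\gamma(x_1^+-x_1^-).\end{aligned}$$
By Lemma B.1, the expectation is at least $\gamma M/2$. There are at most $3J$ terms, so some deterministic $\theta=j\gamma$ satisfies
$$\mathbb E_u\Gamma_u(\theta)\ge\frac{\gamma M}{6J}=\frac{k\gamma^2}{768\mu}.$$
Since $k\ge n/3$ and $\gamma^2=\sigma^2/(16m)$, inequality (6) proves the theorem. ∎

**Remark D.1 (Removing the constraints).** In the last construction, drop the constraint $x\in K$ and add the smooth convex penalty $\lambda\operatorname{dist}(x,K)^2$ to every loss. By coercivity, the corresponding optimal values converge to $\varphi_u$ as $\lambda\to\infty$, for each $u$ and each cost. Second differences are nonnegative, so Fatou's lemma preserves the lower bound, up to a factor $2$, for large finite $\lambda$.
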